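# A Predictor Corrector Method with Uniform and Optimal Tracking Rates for Degenerate Parametric Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real-time optimizer has to follow the solution of a nonlinear program while measurements change its data. Known high-order tracking bounds require the active constraint gradients to be independent or of constant rank. This paper removes that requirement. We assume only the existence of bounded multipliers and a strong second order condition, so the multipliers may jump and the solution may be merely Hölder continuous. A prox-linear predictor is combined with regularized semismooth Newton correctors, and each predictor-corrector pass reduces to a bounded number of linear systems. We prove that $K$ passes reduce the error by a factor $2^{-2^{\Omega(K)}}$, with constants and neighbourhoods that are the same for all parameter values. For parameter increments of size $h$, any tracking accuracy $h^a$ therefore costs $O(\log\log(1/h))$ linear systems per sample. The cost is bounded under a constant rank condition, and bounded on average along analytic paths. A two-variable example with one soft constraint shows that no method based on arithmetic operations has a better worst-case order.

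## I. Introduction

In model predictive control (MPC), each new measurement defines a new instance of a parameterized nonlinear program. Consecutive instances are close, so it is natural to update the previous solution by a few Newton-type steps. The accuracy of the update, and the work it takes, should be guaranteed over the whole operating range. This is difficult when state constraints are present, because their gradients can become dependent.

Most tracking theory assumes strong regularity [2], [3]. For minimizers this means the linear independence constraint qualification (LICQ) together with the strong second order sufficient condition (SSOSC). In this setting Dontchev, Krastanov, Rockafellar and Veliov [3] obtain an error $O(h^4)$ from two linearized variational inequalities per step. Liao-McPherson, Nicotra and Kolmanovsky [1] replace these subproblems by linear systems in their semismooth predictor-corrector (SSPC) method. Their main result, [1, Theorem 2], states local quadratic estimates for the predictor and the corrector. They report failures which they attribute to loss of the LICQ, and they leave its relaxation open. Roubal and Valdman [4] obtain $O(h)$ errors for related semismooth* schemes.

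Tracking with nonunique multipliers was studied in [5], [6], using auxiliary linear and quadratic programs under the Mangasarian–Fromovitz constraint qualification (MFCQ). The closest recent result that we know is due to Kungurtsev [7]. It gives a quadratic estimate with a uniform constant. It assumes the MFCQ, a relaxed constant rank condition, a uniform SSOSC, and a cover by regular working sets that the algorithm can access.

For a single degenerate problem, stabilized sequential quadratic programming converges quadratically without a constraint qualification [8]–[11]. These results need a starting point close to a primal-dual solution, in a neighbourhood that depends on the problem. They give no tracking bound when the multipliers jump between samples. Superlinear rates are also available from higher-order models [12], whose subproblems are themselves nonlinear programs. For polynomial data, algorithms of real algebraic geometry depend doubly logarithmically on the accuracy [13].

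In this paper we prove a tracking theorem that needs no constraint qualification, no rank condition, no strict complementarity and no multiplier estimate. Its constants are uniform over the parameter set. It contains the quadratic corrector estimate of [1], for the primal error, without the LICQ. Under the LICQ it gives the combined fourth order estimate of [1] uniformly, with a bounded number of linear systems. In general the number of linear systems grows like $\log\log(1/h)$, and we prove that this growth is unavoidable.

The components of the method are known. The predictor is the prox-linear step [14], [15]. Following such a step by a Newton step on the predicted working set is the strategy of [16], [17]. Envelopes were used as merit functions in [18]. The corrector is the regularized Newton system of [1], [8], and rank information was used for degenerate constraints in [19]. Our contribution is the choice of regularization and the uniform analysis. That analysis counts gaps between scales, in the spirit of Vavasis and Ye [20].

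The paper is organized as follows. Section II gives the setting and Section III collects some tools. Section IV defines the two steps and states the main theorem. Section V builds a path-following algorithm from them. Section VI proves the lower bound and Section VII concludes. The main theorem is proved in the appendix.

## II. Problem formulation and background

We study the problem

$$
\min_z\ f(z,p)\quad\text{s.t.}\quad g(z,p)=0,\quad c(z,p)\le 0, \tag{1}
$$

where $z\in\mathbb R^n$, $p\in\mathcal P\subset\mathbb R^l$, and $g$, $c$ have $m$, $q$ components. Write $G=(g,c)$, $N=m+q$, $A=\nabla_zG\in\mathbb R^{N\times n}$, $y=(\lambda,v)$ and $L=f+y^TG$. A subscript $J$ selects the rows in an index set $J$. Norms are Euclidean unless marked otherwise. The KKT points of (1) are the roots of the semismooth mapping

$$
F(z,y,p)=\big(\nabla_zL(z,y,p),\ g(z,p),\ \min\{-c(z,p),v\}\big). \tag{2}
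$$

**Assumption 1.** The set $\mathcal P$ is compact and convex. The functions $f$, $G$ and their first and second derivatives in $z$ are continuous on $\mathbb R^n\times\mathcal P$. On bounded sets, the second derivatives are Lipschitz in $z$ and $f$, $G$ are Lipschitz in $p$, each uniformly in the other variable.

Lipschitz second derivatives are the usual hypothesis for a quadratic rate. They are implicit in the strong semismoothness used in [1].

Fix $\rho>0$ and let $Y=\prod_iY_i=[-\rho,\rho]^m\times[0,\rho]^q$. For $y\in Y$, let $J(y)=\{i:y_i\in\operatorname{int}Y_i\}$.

**Assumption 2.** There is a continuous trajectory $z^*:\mathcal P\to\mathbb R^n$ such that, for each $p$, the set $\Lambda(p)=\{y\in Y:F(z^*(p),y,p)=0\}$ is nonempty and every $y\in\Lambda(p)$ satisfies

$$
u^T\nabla_z^2L(z^*(p),y,p)\,u>0\quad\text{for all } u\ne0\text{ with }A_{J(y)}(z^*(p),p)\,u=0. \tag{3}
$$

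A continuous trajectory of KKT points satisfies Assumption 2 in each of the following cases.

1. The LICQ and the SSOSC hold, as in [1], and $\rho$ is large.
2. The MFCQ holds, the SSOSC holds for every multiplier, and $\rho$ is large. These are Kojima's conditions for strong stability [21].
3. We have $\nabla_z^2f\succ0$, the $c_i$ are convex in $z$, $g$ is affine in $z$, and some multiplier lies in $Y$ for each $p$. The MFCQ may fail here.

In the first two cases the multipliers are bounded over the compact set $\mathcal P$. Once $\rho$ exceeds this bound, (3) is exactly the SSOSC. In the third case $\nabla_z^2L\succ0$ on $Y$.

A star denotes evaluation at $(z^*(p),p)$, and $\sigma^+$ denotes the smallest nonzero singular value. We measure conditioning by

$$
\sigma(p)=\min\Big\{1,\ \min_{J:\,A_J^*\ne0}\big(\sigma^+(A_J^*)+\|G_J^*\|\big)\Big\}. \tag{4}
$$

This number is positive for each $p$, but its infimum over $\mathcal P$ may be zero.

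**Definition 1.** The trajectory has *constant rank* if, whenever $G_J(z^*(\bar p),\bar p)=0$, the rank of $A_J(z^*(p),p)$ is constant for $p\in\mathcal P$ near $\bar p$.

The LICQ implies constant rank. Definition 1 is used only in the corollaries.

Let $x=(z,y)$ and $\Delta p_k=p_k-p_{k-1}$. Under the LICQ and the SSOSC, [1, Theorem 2] states that the predicted and corrected points satisfy, locally,

$$
\|x_k^--x_k^*\|=O\big((\|x_{k-1}-x_{k-1}^*\|+\|\Delta p_k\|)^2\big),\qquad \|x_k-x_k^*\|=O\big(\|x_k^--x_k^*\|^2\big). \tag{5}
$$

**Remark 1.** The first estimate in (5) cannot hold uniformly, even under the LICQ. Consider minimizing $\frac12(z-p)^2$ subject to $z\ge0$. Starting from the exact solution at $p_{k-1}=-t<0$, the SSPC predictor returns $z=0$ at $p_k=t$. Its error is $|\Delta p_k|/2$. A uniform theorem therefore requires a change in the method.

## III. Some concepts from nonsmooth analysis and linear algebra

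We omit $p$ when it is fixed. The $\ell_1$ penalty function of (1) is

$$
\varphi(z)=\max_{y\in Y}L(z,y)=f(z)+\rho\|g(z)\|_1+\rho\|\max\{c(z),0\}\|_1. \tag{6}
$$

Let $\omega_i(y)\in[0,\rho]$ be the distance from $y_i$ to the nearer endpoint of $Y_i$. It is positive exactly when $i\in J(y)$. Moving each $y_i$ by $\omega_i(y)\operatorname{sign}G_i(z)$ keeps $y$ in $Y$, so

$$
\varphi(z)\ge L(z,y)+\sum_i\omega_i(y)\,|G_i(z)|\qquad(y\in Y). \tag{7}
$$

Fix $\gamma>0$ such that $\|\nabla_z^2L(z,y,p)\|\le\gamma/2$ whenever $y\in Y$, $p\in\mathcal P$ and $\|z-z^*(p)\|\le1$. The linearization of $\varphi$ at $z$ and its envelope are

$$
\ell_z(u)=\max_{y\in Y}\big\{L(z,y)+\nabla_zL(z,y)^Tu\big\},\qquad \Phi(z)=\min_u\Big\{\ell_z(u)+\frac\gamma2\|u\|^2\Big\}. \tag{8}
$$

The *face* of $y\in Y$ is the set of points of $Y$ that agree with $y$ outside $J(y)$. The box $Y$ has $3^N$ faces. We write $\mathcal N_Y(y)$ for its normal cone at $y$.

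Gaussian elimination with complete pivoting factors any matrix as $T_1DT_2$. The rectangular diagonal matrix $D$ holds the pivots. Up to permutations, $T_1$ and $T_2$ are unit triangular with entries of modulus at most one. Their norms, and the norms of their inverses, are bounded in terms of the dimensions. Hence *every nonzero singular value agrees with the modulus of some pivot, up to a factor that depends only on the dimensions*.

## IV. The predictor and corrector steps

Given $z$ and $p$, the predictor finds $(d,y)\in\mathbb R^n\times Y$ with

$$
\text{Predictor:}\qquad \gamma d+\nabla_zL(z,y)=0,\qquad G(z)+A(z)d\in\mathcal N_Y(y). \tag{9}
$$

These are the saddle point conditions of (8). Thus $d$ is the unique minimizer in (8), and $\Phi(z)=L(z,y)-\frac\gamma2\|d\|^2$. The multiplier $y$ solves a box-constrained convex quadratic program, and any solution may be used.

Problem (9) can be solved with at most $3^N$ linear systems, whatever its conditioning. To see this, let $y$ be an extreme point of the set of solutions and let $J=J(y)$. The rows of $A_J(z)$ are independent, since otherwise $y_J$ could be moved in both directions along $\ker A_J(z)^T$. Hence $(d,y)$ is determined by the face of $y$ and the nonsingular linear system $\gamma d+\nabla_zL=0$, $G_J+A_Jd=0$. In practice one would use a warm-started active set method.

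For the multiplier $y$ returned by the predictor and $J=J(y)$, the corrector solves

$$
\text{Corrector:}\qquad \begin{bmatrix}\nabla_z^2L(z,y)&A_J(z)^T\\ A_J(z)&-\delta I\end{bmatrix}\begin{bmatrix}s\\ \Delta y\end{bmatrix}=-\begin{bmatrix}\nabla_zL(z,y)\\ G_J(z)\end{bmatrix}. \tag{10}
$$

In [1] and in stabilized methods, $\delta$ is tied to the residual alone. We tie it to the Jacobian as well, and try each of the at most $n+1$ values

$$
\delta=\pi\|d\|_\infty,\qquad \pi\in\{1\}\cup\big\{\min(1,|b|):b\text{ is a nonzero pivot of }A_J(z)\big\}. \tag{11}
$$

**Definition 2.** A *pass* maps $z$ to $z^+$ as follows. If $d=0$, then $z^+=z$. Otherwise the candidates are $z+d$ and every point $z+s$ for which the system (10)–(11) is nonsingular and $\|s\|^2\le\|d\|_\infty$. The point $z^+$ is a candidate with the least value of $\Phi$. The *face of the pass* is the face of $y$.

A pass needs at most $n+1$ correctors and $n+2$ new predictors, one of which is reused in the next pass. Its number of linear systems is therefore bounded in terms of $n$ and $N$. Our main result follows.

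**Theorem 1.** Let Assumptions 1 and 2 hold. There are constants $r_0,\theta\in(0,1)$, $C\ge1$ and $k_0\in\mathbb N$ such that the following holds for all $p_{k-1},p_k\in\mathcal P$ and all $K\ge1$.

Let $z_k$ be obtained from $z_{k-1}$ by $K$ passes at $p_k$. Put $e_k=z_k-z^*(p_k)$, and suppose that

$$
\Delta_k:=\|e_{k-1}\|+\|\Delta p_k\|^{1/2}\le r_0 .
$$

Let $W$ be an upper bound on the number of distinct faces of these passes ($W=3^N$ is always valid), and let $\nu=(n+2)W$.

1. The tracking error satisfies
$$
\|e_k\|\le C\min\Big\{\theta^K,\ 2^{-2^{K/\nu-k_0}}\Big\}\,\Delta_k. \tag{12}
$$

2. All but at most $k_0\nu$ of the passes satisfy
$$
\|z^+-z^*(p_k)\|\le\frac{C}{\sigma(p_k)}\,\|z-z^*(p_k)\|^2. \tag{13}
$$
There is also a neighbourhood of $z^*(p_k)$, depending on $p_k$, in which every pass satisfies (13). If $K\ge k_0\nu$, then
$$
\|e_k\|\le C\sigma(p_k)\Big(\frac{C\Delta_k}{\sigma(p_k)}\Big)^{2^{K-k_0\nu}}. \tag{14}
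$$

3. At each iterate $z$, with $e=z-z^*(p_k)$, the predictor satisfies
$$
C^{-1}\|d\|_\infty\le\|e\|\le C\|d\|_\infty,\qquad \|F(z,y,p_k)\|\le C\|e\|. \tag{15}
$$

*Proof.* The proof is given in the appendix. ∎

The bound (12) does not involve $\sigma(p_k)$. It is unaffected by small singular values, small slacks and small multipliers. The reason is that each face has only a few critical length scales. Between two consecutive scales, one of the correctors converges quadratically, whether or not the working set is correct. Near a scale, the linear convergence of the predictor carries the error past it in a bounded number of passes.

The next result gives, uniformly over $\mathcal P$, the estimate obtained by combining the two parts of (5).

**Corollary 1.** In Theorem 1, suppose that the trajectory has constant rank, and take $K=k_0(n+2)3^N+3$. Then there is a constant $C'$, independent of the parameters, such that

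$$
\|e_k\|\le C'\big(\|e_{k-1}\|+\|\Delta p_k\|\big)^4. \tag{16}
$$

If the LICQ holds along the trajectory, the same bound holds for the error of the predictor multiplier at $z_k$.

*Proof.* The proof is given in the appendix. ∎

## V. A path-following algorithm for real-time optimization

A measured increment $\Delta p_k$ may be too large for Theorem 1. As in [1], [5], we divide it into pieces of length at most $\kappa$. Because $r_0$ is uniform, one value of $\kappa$ works on all of $\mathcal P$. By (15), the predictor supplies a stopping test.

> **Algorithm 1.** Input: $\varepsilon,\kappa,p_{k-1},p_k,z_{k-1}$.
>
> 1. Set $M=\max\{1,\lceil\|\Delta p_k\|/\kappa\rceil\}$ and $z=z_{k-1}$.
> 2. For $i=1,\dots,M$:
>    - Set $p=p_{k-1}+(i/M)\Delta p_k$ and solve (9).
>    - While $\|d\|_\infty>\varepsilon$, replace $z$ by $z^+$ and solve (9) at the new point.
> 3. Return $(z_k,y_k)=(z,y)$.

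**Corollary 2.** Let Assumptions 1 and 2 hold, and let $\kappa\le r_0^2/4$, $\varepsilon\le r_0/(2C)$ and $\|e_0\|\le C\varepsilon$. For every sequence $\{p_k\}\subset\mathcal P$ and all $k\ge1$, Algorithm 1 gives $\|e_k\|\le C\varepsilon$ and $\|F(z_k,y_k,p_k)\|\le C^2\varepsilon$. Each while loop ends within

$$
\big\lceil(n+2)3^N\big(k_0+\log_2\log_2(C^2/\varepsilon)\big)\big\rceil
$$

passes.

In particular, let $\|\Delta p_k\|=O(h)$ and $\varepsilon=h^a$, where $a\ge1$ is fixed and $h\to0$. Then the tracking error is $O(h^a)$, and the number of linear systems per sample is

1. $O(\log\log(1/h))$ in all cases;
2. $O(1)$ if the trajectory has constant rank;
3. $O(1)$ on average over $1\le k\le1/h$, if $f$ and $G$ are real analytic and $p_k=P(kh)$ for a real analytic path $P:[0,1]\to\mathcal P$.

*Proof.* Suppose that a loop starts from a point whose error at the previous parameter is at most $C\varepsilon$. Since $C\varepsilon+\kappa^{1/2}\le r_0$, Theorem 1 applies. By (12) and (15), the loop ends within the stated number of passes, with error at most $C\varepsilon$. Induction proves the first assertions and item 1.

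Next, $\Delta_k=O(h^{1/2})$. At a sample with $\sigma(p_k)\ge h^{1/4}$, the base of the power in (14) is $O(h^{1/4})$, so a bounded number of passes suffices. Constant rank gives $\inf_{\mathcal P}\sigma>0$ (Appendix C). This proves item 2.

For item 3, fix $t_0\in[0,1]$. By the growth bound in Proposition 1 of the appendix, for $t$ near $t_0$ the point $z^*(P(t))$ is the unique minimizer of $\varphi(\cdot,P(t))$ on a fixed closed ball. By compactness of $[0,1]$, the map $z^*\circ P$ is globally subanalytic. Hence so is $\sigma\circ P$.

A positive globally subanalytic function on $[0,1]$ is continuous outside a finite set $S$, and is asymptotic to a positive multiple of a power on each side of each point of $S$ [22]. Taking $S$ nonempty, we obtain $\sigma(P(t))\ge b_1\operatorname{dist}(t,S)^{b_2}$ for some $b_1,b_2>0$. The fraction of samples with $\sigma(p_k)<h^{1/4}$ is therefore $O(h^{1/(4b_2)}+h)$. Each of these costs $O(\log\log(1/h))$, so their contribution to the average tends to zero. ∎

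## VI. An example and a lower bound

### A. A soft constraint

State constraints in MPC are often softened by linearly penalized slacks. A small instance of this construction is

$$
\min_z\ (z_1-p_1)^2+z_2\quad\text{s.t.}\quad z_1^2-p_2-z_2\le0,\quad -z_2\le0, \tag{17}
$$

where $p=(p_1,p_2)\in[0,2]^2$. Its solution is unique and continuous in $p$, because $z_1^*$ minimizes the strongly convex function $(z_1-p_1)^2+\max\{0,z_1^2-p_2\}$. The MFCQ holds, and all multipliers satisfy $v_1+v_2=1$.

The Hessian of $L$ is $\operatorname{diag}(2+2v_1,0)$. A nonzero vector orthogonal to either constraint gradient has a nonzero first entry. Thus Assumptions 1 and 2 hold with $\rho=2$. The LICQ fails only at $p=0$.

For $0<h\le1$, put $t=\sqrt{h/3}$. The KKT conditions show that, for $\xi\in[1,2]$,

$$
p=(2t,\ t^2\xi^2)\quad\Longrightarrow\quad z^*=(t\xi,\ 0),\quad v_1=2/\xi-1. \tag{18}
$$

Along this segment of length $h$, the solution moves by $\sqrt{h/3}$ and $v_1$ falls from one to zero.

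### B. Comparison with arbitrary methods

A *method of length $T$* is a deterministic program that receives $p_k$, performs at most $T$ operations, and outputs $z_k$. An operation is one of $+,-,\times,\div$ or a binary comparison. The program may use arbitrary real constants that depend on anything known before $p_k$ arrives, including the exact solution at $p_{k-1}$.

For (17), evaluating the derivatives and solving a linear system of fixed size take a bounded number of operations. The same is true of a pass.

**Theorem 2.** Consider (17) with $0<h\le1$ and $p_{k-1}=(2t,t^2)$. For every method of length $T$ there is $p_k\in\mathcal P$ with $\|\Delta p_k\|\le h$ and

$$
\|e_k\|\ge2^{-2^{2T+5}}\sqrt{h/3}.
$$

By (18), tracking includes the approximation of a square root, for which doubly logarithmic lower bounds are known [23]. We give a short proof that allows real constants. It uses the reflection device from Newman's work on rational approximation [24].

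*Proof.* Restrict $p_k$ to the segment (18). The program has at most $2^T$ branches. An operation at most doubles the degree of a rational function. Hence, on each branch that is reached, the first entry of $z_k/t$ equals $R=Q_1(\xi^2)/Q_2(\xi^2)$. Here $Q_1,Q_2$ are polynomials of degree at most $2^T$, and $Q_2(\xi^2)\ne0$ for the inputs that follow this branch.

The polynomial $U(\xi)=Q_1(\xi^2)-\xi Q_2(\xi^2)$ is nonzero and has degree at most $D=2^{T+1}+1$. Over all branches, these polynomials have at most $D^2/2$ complex roots. The real points within distance $1/(2D^2)$ of a root form a set of measure at most $1/2$. Choose $\xi\in[1,2]$ outside this set, and consider its branch.

Each root $\zeta$ of $U$ satisfies $|\xi+\zeta|\le|\xi-\zeta|+4\le9D^2|\xi-\zeta|$. Therefore $|U(-\xi)|\le(3D)^{2D}|U(\xi)|$, which means $|R+\xi|\le(3D)^{2D}|R-\xi|$. Since $|R+\xi|+|R-\xi|\ge2$, we conclude that

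$$
|R-\xi|\ge(3D)^{-2D}\ge2^{-(T+4)2^{T+3}}\ge2^{-2^{2T+5}}.
$$

Multiplying by $t$ finishes the proof. ∎

By Theorems 1 and 2, the best worst-case error on (17) after $T$ operations is $2^{-2^{\Theta(T)}}\sqrt h$, for large $T$ and small $h$. Thus neither the square root in $\Delta_k$ nor the doubly exponential form of (12) can be improved. Accuracy $h^a$ with $a>1/2$ requires $\Omega(\log\log(1/h))$ operations, which matches Corollary 2. In particular, no method with a fixed number of linear systems of bounded size satisfies (16) under Assumptions 1 and 2 alone.

## VII. Conclusions

We have shown that Newton-type tracking to any order is possible without a constraint qualification, uniformly across changes of active set and of rank. Degeneracy costs a factor $\log\log(1/h)$ in the worst-case work per sample, and this factor is necessary.

The optimality statement concerns accuracy and step size for a fixed problem. Our worst-case bounds are exponential in the number of constraints, and a pass costs more than an SSPC step. The analysis assumes exact arithmetic and suitable values of $\rho$ and $\gamma$. Better dependence on the dimension, adaptive rules for these two constants, and numerical tests remain open.

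## Appendix

We write $a\lesssim b$ or $a=O(b)$ when the implied constant is independent of $p\in\mathcal P$, of $y\in Y$, and of $z$ with $\|z-z^*(p)\|\le1$. We write $a\asymp b$ when $a\lesssim b\lesssim a$. By Assumption 1, all Taylor remainders below are uniform in this sense. Put $e=z-z^*$, $\varphi^*=\varphi(z^*)=f(z^*)$ and $H^*(y)=\nabla_z^2L(z^*,y)$.

**Lemma 1.** There are $\mu,\tau,\epsilon_0>0$ with the following property. If $p\in\mathcal P$, $y\in Y$ and $\|\nabla_zL(z^*,y)\|+\varphi^*-L(z^*,y)\le\epsilon_0$, then

$$
u^TH^*(y)u+\tau\sum_i\omega_i(y)(A_i^*u)^2\ge\mu\|u\|^2\qquad\text{for all }u. \tag{19}
$$

*Proof.* Otherwise the claim fails for $\mu=\epsilon_0=1/j$ and $\tau=j$, at some $(p_j,y_j,u_j)$ with $\|u_j\|=1$. Let $(p,y,u)$ be a limit point. Since $\varphi^*\ge L(z^*,\cdot)$ on $Y$, we get $\nabla_zL(z^*,y)=0$ and $L(z^*,y)=f(z^*)$. Hence $y\in\Lambda(p)$.

The first term in (19) is bounded, so the sum vanishes in the limit. Thus $A^*_{J(y)}u=0$. The sum is nonnegative, so also $u^TH^*(y)u\le0$. This contradicts (3). ∎

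The next proposition collects the properties of the predictor.

**Proposition 1.** There is $r_1\in(0,1/3]$ such that the following hold whenever $p\in\mathcal P$, $\|e\|\le r_1$, $(d,y)$ solves (9), and $J=J(y)$.

1. $\varphi(z)-\varphi^*\ge\frac\mu4\|e\|^2$.
2. $\|d\|\le2\|e\|$ and $\frac\gamma4\|d\|^2\le\Phi(z)-\varphi^*\le\frac{3\gamma}4\|e\|^2$. Also $\Phi(z+d)\le\Phi(z)-\frac\gamma4\|d\|^2$.
3. $\|\nabla_zL(z^*,y)\|\lesssim\|e\|$ and $\|G_J^*+A_J^*(e+d)\|\lesssim\|e\|^2$. Also $y$ satisfies (19).
4. $\|e\|\lesssim\|d\|$.
5. $\|F(z,y,p)\|\lesssim\|e\|$, and $|c_i(z^*)|\lesssim\|e\|$ whenever $v_i>0$.
6. $\|z^*(p)-z^*(p')\|\lesssim\|p-p'\|^{1/2}$ for all $p'\in\mathcal P$.

*Proof.* We decrease $r_1$ finitely many times as needed. Fix $y^*\in\Lambda(p)$.

*Result 1.* If $\omega_i(y^*)>0$, then $G_i^*=0$, and so $(A_i^*e)^2\lesssim\|e\|\,|G_i(z)|+\|e\|^3$. For small $e$, (7) and Taylor expansion give

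$$
\begin{aligned}
\varphi(z)-\varphi^*&\ge\tfrac12e^TH^*(y^*)e+\sum_i\omega_i(y^*)|G_i(z)|-O(\|e\|^3)\\
&\ge\tfrac12\Big[e^TH^*(y^*)e+\tau\sum_i\omega_i(y^*)(A_i^*e)^2\Big]-O(\|e\|^3).
\end{aligned}
$$

Now apply Lemma 1 to $y^*$. We choose $r_1$ so that the result holds for $\|e\|\le3r_1$.

*Result 2.* By the choice of $\gamma$, we have $|\ell_z(u)-\varphi(z+u)|\le\frac\gamma4\|u\|^2$ when $\|e+u\|\le1$. Taking $u=-e$ in (8) gives $\Phi(z)\le\varphi^*+\frac{3\gamma}4\|e\|^2$. Using $y^*$ in the maximum that defines $\ell_z(d)$ gives

$$
\Phi(z)\ge\varphi^*-\tfrac\gamma4\|e\|^2-\tfrac\gamma2\|e\|\|d\|+\tfrac\gamma2\|d\|^2.
$$

Together these yield $\|d\|^2-\|e\|\|d\|-2\|e\|^2\le0$, so $\|d\|\le2\|e\|$. Result 1 then applies at $z+d$, and

$$
\varphi^*\le\varphi(z+d)\le\ell_z(d)+\tfrac\gamma4\|d\|^2=\Phi(z)-\tfrac\gamma4\|d\|^2.
$$

Finally, $\Phi(z+d)\le\varphi(z+d)$, by taking $u=0$ in (8).

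*Result 3.* By (9), $\nabla_zL(z,y)=-\gamma d$ and $G_J(z)+A_J(z)d=0$. Expanding about $z^*$ gives the two bounds.

Next, $L(z,y)=\Phi(z)+\frac\gamma2\|d\|^2\ge\varphi^*$. Expanding $L(\cdot,y)$ about $z$ and using (7) at $z^*$, we get

$$
\sum_i\omega_i(y)|G_i^*|\le\varphi^*-L(z^*,y)\le\gamma\|d\|\|e\|-\tfrac12e^TH^*(y)e+O(\|e\|^3). \tag{20}
$$

The right side is $O(\|e\|^2)$, so Lemma 1 applies to $y$.

*Result 4.* For $i\in J$, Result 3 gives $(A_i^*e)^2\lesssim\|e\|(|G_i^*|+\|d\|+\|e\|^2)$. For small $e$, (19) and (20) then yield

$$
\tfrac\mu2\|e\|^2\le\tfrac12e^TH^*(y)e+\sum_i\omega_i(y)|G_i^*|+O(\|e\|\|d\|+\|e\|^3)\lesssim\|e\|\|d\|+\|e\|^3.
$$

The cubic term is absorbed on the left.

*Result 5.* We have $\nabla_zL(z,y)=-\gamma d$. Since $z^*$ is feasible, $g(z)$ and $\max\{c(z),0\}$ are $O(\|e\|)$. This bounds the complementarity components of $F$ with $v_i=0$.

If $v_i>0$, then (9) gives $c_i(z)+\nabla_zc_i(z)d\ge0$. Hence $|c_i(z)|$ and $|c_i(z^*)|$ are $O(\|e\|)$. It remains to note that $|\min\{-c_i(z),v_i\}|\le|c_i(z)|$.

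*Result 6.* Let $z'=z^*(p')$. If $\|p-p'\|$ is small, uniform continuity gives $\|z'-z^*\|\le r_1$. Result 1, applied at $p$ and at $p'$, gives

$$
\tfrac\mu4\|z'-z^*\|^2\le\varphi(z',p)-\varphi(z^*,p)\le\varphi(z',p')-\varphi(z^*,p')+O(\|p-p'\|)\le O(\|p-p'\|).
$$

For all other pairs, the claim follows from the boundedness of $z^*$. ∎

### A. Analysis of one pass

For $\|e\|\le r_1$, define $E(z)=(\Phi(z)-\varphi^*)^{1/2}$. By Results 2 and 4,

$$
E(z)\asymp\|e\|\asymp\|d\|. \tag{21}
$$

Let $\mathcal U=\{z:\|e\|\le r_1,\ E(z)\le r_2\}$. For $z\in\mathcal U$, every candidate lies within $O(r_2^{1/2})$ of $z^*$. Fix $r_2\in(0,1)$, independently of $p$, so that this distance is at most $r_1$. Since $z+d$ is a candidate, Result 2 and (21) give a uniform $\theta\in(0,1)$ such that

$$
z^+\in\mathcal U,\qquad E(z^+)\le\theta E(z)\qquad(z\in\mathcal U). \tag{22}
$$

For a face $\mathcal F$ with free indices $J$, define

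$$
\chi(\mathcal F)=\min_{y'\in\mathcal F}\|\nabla_zL(z^*,y')\|+\min_u\big\{\|u\|+\|G_J^*-A_J^*u\|^{1/2}\big\}. \tag{23}
$$

The *scales* of $\mathcal F$ are $0$, $1$, $\chi(\mathcal F)$ and the singular values of $A_J^*$. There are at most $n+3$ of them. They depend on $p$ but not on $z$.

Consider a pass from $z\in\mathcal U$ with face $\mathcal F$ and $r=E(z)>0$. Let $\alpha\le r<\beta$ be the two consecutive scales of $\mathcal F$ that enclose $r$. Let $\bar\sigma$ be the smallest number exceeding $r$ among $1$ and the singular values of $A_J^*$. Then $\beta\le\bar\sigma\le1$. Every singular value of $A_J^*$ is either at most $\alpha$ or at least $\bar\sigma$.

**Lemma 2.** There is a uniform constant $C_1>1$ such that $r\le\beta/C_1$ implies

$$
E(z^+)\le\tfrac12C_1\max\{\alpha,\ r^2/\bar\sigma\}. \tag{24}
$$

*Proof.* The implied constants below do not depend on $C_1$. By taking $C_1$ large we make $r/\beta$, $r/\bar\sigma$ and $r$ as small as needed. Write $A_J=A_J(z)$ and $H=\nabla_z^2L(z,y)$. If $J$ is empty, the terms involving $J$ are absent.

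*Step 1: the residuals at $z^*$.* Take $y'=y$ and $u=-(e+d)$ in (23). Result 3 gives $\chi(\mathcal F)\lesssim r$, so $\chi(\mathcal F)<\beta$. Since $\chi(\mathcal F)$ is itself a scale, it follows that $\chi(\mathcal F)\le\alpha$. Let $\bar y$ and $\bar u$ attain the two minima in (23).

The vector $y-\bar y$ is bounded and vanishes outside $J$, and

$$
A_J^{*T}(y-\bar y)_J=\nabla_zL(z^*,y)-\nabla_zL(z^*,\bar y)=O(r).
$$

Split $(y-\bar y)_J=\eta+\eta'$. Here $\eta$ lies in the span of the left singular vectors of $A_J^*$ with singular values at least $\bar\sigma$, and $\eta'$ is orthogonal to that span. The images of $\eta$ and $\eta'$ under $A_J^{*T}$ are orthogonal. Therefore $\|\eta\|\lesssim r/\bar\sigma$, while $\|A_J^{*T}\eta'\|\le\alpha\|\eta'\|\lesssim\alpha$. Since $\|A_J-A_J^*\|\lesssim r$ and $\alpha\le r$, we obtain

$$
\begin{aligned}
\nabla_zL(z^*,y)&=A_J^T\eta+O(\alpha+r^2/\bar\sigma),&\quad\|\eta\|&\lesssim r/\bar\sigma,\\
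G_J^*&=A_J\bar u+O(r^2),&\quad\|\bar u\|&\le\alpha.
\end{aligned} \tag{25}
$$

*Step 2: the corrector matrix.* By Weyl's inequality, each singular value of $A_J$ is either $O(r)$ or at least $\bar\sigma/2$. If $\bar\sigma<1$, one of them lies in $[\bar\sigma/2,2\bar\sigma]$. By the pivot property of Section III, or by taking $\pi=1$ when $\bar\sigma=1$, one of the values (11) satisfies

$$
\delta\asymp r\bar\sigma.
$$

Fix this value and let $B=H+\delta^{-1}A_J^TA_J$.

Inequality (19) gives $H^*(y)+\tau\rho A_J^{*T}A_J^*\succeq\mu I$. For small $r$ we have $\delta^{-1}\ge\tau\rho$, and hence $B\succeq\frac\mu2I$. Since $B$ is the Schur complement in (10), that system is nonsingular. We claim that

$$
\|B^{-1}\|\lesssim1,\qquad\|B^{-1}A_J^TA_J\|\lesssim\delta,\qquad\|B^{-1}A_J^T\|\lesssim r. \tag{26}
$$

The first bound is immediate. The second follows from $\delta^{-1}B^{-1}A_J^TA_J=I-B^{-1}H$. For the third, split a vector $w$ along the two groups of right singular vectors of $A_J$. This gives

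$$
\|A_Jw\|\lesssim r\|w\|+\bar\sigma^{-1}\|A_J^TA_Jw\|.
$$

Since $B$ is symmetric, the first two bounds now yield $\|A_JB^{-1}\|\lesssim r+\delta/\bar\sigma\lesssim r$.

*Step 3: the new error.* Eliminating $\Delta y$ from (10) gives

$$
B(e+s)=\big(He-\nabla_zL(z,y)\big)+\delta^{-1}A_J^T\big(A_Je-G_J(z)\big).
$$

By Taylor expansion, the two brackets equal $-\nabla_zL(z^*,y)+O(r^2)$ and $-G_J^*+O(r^2)$. Substituting (25), we find

$$
e+s=-B^{-1}A_J^T\eta-\delta^{-1}B^{-1}A_J^TA_J\bar u+\delta^{-1}B^{-1}A_J^T\,O(r^2)+O(\alpha+r^2/\bar\sigma).
$$

By (26), the first three terms are $O(r^2/\bar\sigma)$, $O(\alpha)$ and $O(r^3/\delta)=O(r^2/\bar\sigma)$. Therefore

$$
\|e+s\|\lesssim\alpha+r^2/\bar\sigma\le2r.
$$

In particular $\|s\|\lesssim r$, so $\|s\|^2\le\|d\|_\infty$ for small $r$, and $z+s$ is a candidate. By (21), $E(z^+)\le E(z+s)\lesssim\alpha+r^2/\bar\sigma$. This gives (24) for large $C_1$. ∎

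### B. Proof of Theorem 1

Let $p=p_k$. Denote the iterates by $z^0=z_{k-1},\dots,z^K=z_k$, and put $E_j=E(z^j)$. By Result 6, $\|z^0-z^*\|\lesssim\Delta_k$. For a small uniform $r_0$ we therefore have $z^0\in\mathcal U$ and $E_0\lesssim\Delta_k$.

By (22), all iterates stay in $\mathcal U$ and $E_K\le\theta^KE_0$. This gives the first bound in (12). Item 3 follows from (21) and Result 5.

If some $E_j=0$, the iterates equal $z^*$ from then on. In that case (12) and (14) are trivial, and the later passes satisfy (13). We may thus restrict attention to passes with $E_j>0$.

*Counting the exceptional passes.* Give each pass the label $(\mathcal F,\alpha)$. The label determines $\beta$ and $\bar\sigma$. At most $\nu=(n+2)W$ labels occur. Call pass $j$ *regular* if

$$
E_j\le\beta/C_1\qquad\text{and}\qquad E_{j+1}\le\tfrac12C_1E_j^2/\bar\sigma. \tag{27}
$$

By Lemma 2, a pass that is not regular is of one of two types:

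- it has $\beta/C_1<E_j<\beta$; or
- it has $E_j\ge\alpha>0$ and $E_{j+1}\le C_1\alpha$.

Let $k_1=\lceil\log C_1/\log(1/\theta)\rceil$ and fix a label. By (22), at most $k_1$ passes with this label are of the first type. Among those of the second type, all but the earliest have $\alpha\le E_j\le C_1\alpha$, so there are at most $k_1+2$ of them. Hence each label has at most $k_0:=2k_1+2$ passes that are not regular.

*Item 1.* Some label occurs at least $K/\nu$ times. Let $i\ge K/\nu-k_0$ be the number of its regular passes. With the value $\bar\sigma$ of this label, set $t_j=C_1E_j/(2\bar\sigma)$ for all $j$.

The sequence $t_j$ is nonincreasing, and each of these $i$ passes gives $t_{j+1}\le t_j^2$. If $i\ge1$, let $j_1$ be the first of them. Then $t_{j_1}\le\beta/(2\bar\sigma)\le\frac12$, and so

$$
t_K\le t_{j_1}^{2^i}\le2^{1-2^i}t_{j_1}\le2^{1-2^i}t_0.
$$

Thus $E_K\le2^{1-2^i}E_0$, and this also holds if $i=0$. Together with (21), it proves (12).

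*Item 2.* We first show that $\sigma(p)\lesssim\bar\sigma$ at every pass. This is clear if $\bar\sigma=1$. Otherwise $\bar\sigma$ is a nonzero singular value of $A_J^*$, so $\sigma(p)\le\bar\sigma+\|G_J^*\|$ by (4). Result 3 gives $\|G_J^*\|\lesssim E_j<\bar\sigma$, which proves the claim.

Every regular pass therefore satisfies $E_{j+1}\le C_2E_j^2/\sigma(p)$ with a uniform $C_2$. By (21) this is (13). At most $k_0\nu$ passes are not regular.

Let $\beta_0(p)$ be the least positive scale over all faces. If $E_j\le\beta_0(p)/C_1$, then $\alpha=0$, and the pass is regular by Lemma 2. This gives the neighbourhood in which there are no exceptions.

Finally, set $t_j=C_2E_j/\sigma(p)$. This sequence is nonincreasing, and $t_{j+1}\le t_j^2$ for at least $K-k_0\nu$ indices. If $t_0\le1$, it follows that $t_K\le t_0^{2^{K-k_0\nu}}$. If $t_0>1$, the same inequality follows from $t_K\le t_0$. This proves (14). ∎

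### C. Proof of Corollary 1

Suppose that $\sigma(p_j)\to0$. After passing to a subsequence, $p_j\to\bar p$ and one set $J$ attains the minimum in (4) for all $j$. Then $G_J^*=0$ at $\bar p$, and a nonzero singular value of $A_J^*$ tends to zero. The rank of $A_J^*$ therefore drops at $\bar p$, contrary to Definition 1. Hence $\inf_{\mathcal P}\sigma>0$.

Now (14), with $W=3^N$, gives $\|e_k\|\lesssim\Delta_k^8\lesssim\|e_{k-1}\|^8+\|\Delta p_k\|^4$. This implies (16).

Assume the LICQ, so that $\Lambda(p)=\{y^*\}$. By compactness there is $b>0$ such that $\|A_I^{*T}\eta\|\ge b\|\eta\|$ for all $\eta$, whenever $\|G_I^*\|\le b$. Let $y$ be the predictor multiplier at $z_k$. Let $I$ consist of the equalities and of the inequalities with $v_i>0$ or $v_i^*>0$. Then $y-y^*$ vanishes outside $I$, and $\|G_I^*\|\lesssim\|e_k\|$ by Result 5.

If $\|G_I^*\|\le b$, Result 3 gives

$$
b\|y-y^*\|\le\|A^{*T}(y-y^*)\|=\|\nabla_zL(z^*,y)\|\lesssim\|e_k\|.
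$$

Otherwise $b\lesssim\|e_k\|$, and $\|y-y^*\|\lesssim\|e_k\|$ because $Y$ is bounded. ∎
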